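# Describing propositional formulas with fewer hidden units: long formulas and high order energy functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy function describes a well formed formula (WFF) if its global minima, with the hidden variables ignored, are exactly the models of the formula. Pinkas showed that a satisfiable WFF of length $L$ has a quadratic description with $O(L)$ hidden variables. If the formula has $n$ variables and $L=n^c$, known circuit compression lowers this to $O(L/c)$.

We prove that $O(L\log(2c)/c^2)$ hidden variables suffice when fan-out is unrestricted. For energy functions of order $k$, where $2\le k\le n$, we prove the bound

$$O\!\left(\frac{L\log(kc)}{(kc)^2}+\sqrt{L/k}\,\log\frac{2L}{k}\right).$$

For formulas in conjunctive normal form the saving is exponential: $O(L2^{-c/41})$ hidden variables suffice at order two, and $O(L2^{-k/11}+\log^2L)$ at order $k$. The last bound is optimal up to the constant in the exponent for large $L$ and $k\le\frac13\log L$, even if arbitrary real weights are allowed.

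## 1. Introduction

A symmetric connectionist network represents a constraint by the states in which its energy is lowest. Pinkas [1] proved that every satisfiable WFF can be represented in this way. His quadratic energy function has $O(L)$ hidden variables of bounded fan-out, where $L$ is the length of the formula. He also pointed to a tradeoff with the order of the function, since order $n$ needs no hidden variables for a formula in $n$ variables.

Later work reduced the number of hidden variables in several cases. Any function of $n$ variables can be made quadratic with $O(2^{n/2})$ of them [2], which is the better choice for extremely long formulas. Wide gates have compact encodings [3], [4]. Linear lower bounds at order two are known for some simple constraints [5].

In terms of length, the best general bound we know comes from Ganardi, Hucke, Jeż, Lohrey and Noeth [6]. They convert a formula of length $L=n^c$ into a circuit of size $O(L/c)$, and a gate by gate translation then uses $O(L/c)$ hidden variables. At order $k$, naming subformulas of length about $k$ gives $O(L/k)$. In both arguments a hidden variable stands for a piece of the formula that is small enough to be written out exactly.

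We use pieces of nearly the square of that length. Their values are available only approximately, through polynomials that come from quantum query complexity [7], [8]. A description, however, must give all models exactly the same energy, and removing the error from each piece separately would use up the gain. The main step of this report is to remove the errors of all the pieces together, at a constant cost per piece, even at order two.

For satisfiable formulas we reach the following conclusions.

1. A quadratic description needs only $O(L\log(2c)/c^2)$ hidden variables (Theorem 4.1). For polynomial length this improves the dependence on the exponent $c$. For superpolynomial length it is $o(L/c)$.
2. At order $k$ the number of hidden variables falls almost as $1/k^2$, up to $k=L^{1/3}$. For $k=L^\alpha$ with fixed $0<\alpha<1$, it is polynomially smaller than $L/k$ (Theorem 4.2).
3. For conjunctive normal form (CNF) the saving is exponential in $c$ at order two. It is also exponential in $k$, until $O(\log^2L)$ hidden variables remain (Theorem 4.3).
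4. Quadratic functions of bounded fan-out cannot beat $L/c$ in the worst case, for integer $c\ge3$ and $n\ge32c^2$ (Theorem 5.1). When $n=L$, the worst case saving at order $k$ is at most exponential in $k$, even for CNF (Theorem 5.2).

Sections 2 and 3 collect the tools, section 4 gives the constructions, and section 5 gives the lower bounds. The longer proofs of lemmas are in the appendix.

## 2. Formulas, equations and energy functions

### 2.1. WFFs and their descriptions

**DEFINITION 2.1 LENGTH OF A WFF**

A WFF is built from variables with $\neg,\wedge,\vee,\rightarrow$. Its *length* is the number of occurrences of variables in it.

Eliminating $\rightarrow$ and moving negations inward preserves length. We therefore view a WFF as a binary tree of $\wedge$ and $\vee$ nodes with literals at the leaves.

**DEFINITION 2.2 DESCRIPTION OF ORDER $k$** (following [1])

An *energy function of order $k$* is a real polynomial of degree at most $k$ in 0/1 variables, each of which is either visible or hidden. It *describes* $\varphi$ if the visible parts of its global minimizers are exactly the models of $\varphi$. We write $h_k(\varphi)$ for the least number of hidden variables in such a function. The *fan-out* of a variable is the number of other variables with which it shares a term.

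Throughout, $\varphi$ is satisfiable, has length at most $L$, and has its variables among $x_1,\dots,x_n$, where $2\le n\le L$. We put
$$c=\frac{\log L}{\log n},\qquad\text{so that}\quad 1\le c\le\log L .$$
Logarithms are to base 2, and the constants in $O$ and $\Omega$ are absolute.

### 2.2. Systems of equations give energy functions

**LEMMA 2.1** Consider a system of constraints on $x$ and on $h$ hidden variables. Each constraint is a polynomial equation of degree at most $k/2$, or a gate $w=u\wedge v$ or $w=u\vee v$ on literals. If $k\ge2$ and the system is solvable exactly when $\varphi(x)=1$, then $h_k(\varphi)\le h$.

*Proof:* Add up the squares of the equations and one penalty for each gate. For $w=u\wedge v$ use Rosenberg's penalty $uv-2uw-2vw+3w$ [9], which is zero when the gate holds and positive otherwise. For $\vee$, complement its three arguments. The sum is nonnegative and vanishes exactly on the solutions. Its minimum is zero because $\varphi$ is satisfiable. □

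With one gate for each connective this gives Pinkas's bound $h_2(\varphi)=O(L)$. We use that bound whenever the saving we claim is at most a constant.

**DEFINITION 2.3 REGISTERS**

A *register of $b$ bits* is a linear form $R=\sum_{i=0}^{b-1}2^i\rho_i$ in new hidden variables $\rho_i$. It takes the values $0,\dots,2^b-1$.

**DEFINITION 2.4 PRODUCTS OF LEVEL $d$**

The *products of level $d$* are $z_S=\prod_{i\in S}x_i$ for $|S|\le d$. Each product with $|S|\ge2$ is a hidden variable, defined from a smaller product by one gate. We denote the number of these hidden variables by $N_d$.

There are at most $(n+1)^d\le n^{2d}$ products, and this is at most $L^{1/4}$ when $d\le c/8$. Note that $N_1=0$. A polynomial of degree $\Delta$ in $x$ can be written with degree at most $\lceil\Delta/d\rceil$ in the products.

## 3. Replacing subformulas by approximating polynomials

### 3.1. Cutting a WFF into pieces

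Decompositions of the following kind are standard [10], [11].

**LEMMA 3.1** For every integer $s\ge1$, a WFF of length at most $L$ is equivalent to $F(g_1,\dots,g_m)$, where $m\le\max(1,7L/s)$. Here $F$ is a formula over $\wedge,\vee$ that reads each argument once, and each *piece* $g_j$ is a constant or a WFF of length at most $2s$ in the original variables.

*Proof:* See appendix A.1. □

### 3.2. Approximating a piece

We use two published theorems.

- **Approximate degree** (Reichardt [7], with [8]). Every WFF of length $t$ is within $1/3$, at all 0/1 points, of a real polynomial of degree $O(\sqrt t)$.
- **Robust polynomials** (Sherstov [12]). For every polynomial $p:\{0,1\}^m\to[-1,1]$ and $0<\varepsilon\le1/2$, there is a polynomial $p^*$ of degree $O(\deg p+\log(1/\varepsilon))$ such that $|p^*(u+\delta)-p(u)|<\varepsilon$ for all $u\in\{0,1\}^m$ and $\delta\in[-1/3,1/3]^m$.

The next lemma is a routine combination of these theorems with Lemma 3.1. See [11] and [13] for related uses.

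**LEMMA 3.2** There is a constant $A\ge1$ with the following property. For all integers $1\le r\le s$ and $\ell\ge2$ there is a power of two $Q\ge2^\ell$, with
$$\log Q\le A\left(\sqrt{s\ell/r}\,\log(2s/r)+\ell\right),$$
such that every piece $g$ of length at most $2s$ has a multilinear integer polynomial $P$ satisfying
$$\deg P\le A\sqrt{sr\ell},\qquad |P(x)-Qg(x)|\le2^{-\ell}Q\quad\text{for all }x\in\{0,1\}^n .$$

*Proof:* See appendix A.2. □

### 3.3. Testing an integer that is known only approximately

**LEMMA 3.3** Let $Q\ge4$ be a power of two, and let $V$ and $e$ be integers with $|V-Qe|\le Q/4$. Let $R$ be a register of $\log Q$ bits. Then the equation $V+Q/4=R$ is solvable if and only if $e=0$.

*Proof:* The left side lies in $[0,Q/2]$ if $e=0$. It is at least $Q$ if $e\ge1$, and it is negative if $e\le-1$. □

We call this equation the *zero test* on $V$.

Suppose that $P_j$ approximates $g_j$ as in Lemma 3.2, and that a hidden variable $y_j$ is meant to equal $g_j(x)$. For a set $J$ of indices let
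$$V_J=\sum_{j\in J}\bigl(Qy_j+(1-2y_j)P_j(x)\bigr),\qquad e_J=\#\{j\in J: y_j\ne g_j(x)\}.$$
For bits $y$ and $g$, the expression $y+(1-2y)g$ is 1 if $y\ne g$ and 0 otherwise. Therefore
$$|V_J-Qe_J|\le|J|\,2^{-\ell}Q. \tag{1}$$

## 4. Converting WFFs into energy functions with few hidden variables

### 4.1. Quadratic energy functions

At order two we may square only linear equations, and $V_J$ multiplies $y_j$ by $P_j$. Our way of making it linear costs one register for every product $z_S$. We can afford this once, for the set of all indices, but then (1) shows only that *most* of the $y_j$ are correct. A sparse system of linear checks rules out the remaining errors.

The checks come from Gallager's random construction of codes [14]. We need the unique neighbor property familiar from expander codes [15].

**LEMMA 4.1** Let $B\ge2$ divide $m$. There are four partitions of $\{1,\dots,m\}$ into blocks of size $B$ such that every nonempty set of size at most $m/(16B^2)$ meets some block in exactly one element.

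*Proof:* See appendix A.3. □

**THEOREM 4.1** Every satisfiable WFF $\varphi$ of length at most $L=n^c$ in $n$ variables has
$$h_2(\varphi)=O\!\left(\frac{L\log(2c)}{c^2}\right).$$

*Method:* We may assume that $c$ exceeds a large constant. Put
$$d=\lfloor c/8\rfloor,\quad B=d^2,\quad \ell=\lceil\log(32B^2)\rceil,\quad \varepsilon=2^{-\ell},\quad s=\left\lfloor\frac{d^2}{A^2\ell}\right\rfloor\ge1 .$$
Write $\varphi=F(g_1,\dots,g_m)$ by Lemma 3.1. Append fewer than $B$ constant pieces, which $F$ ignores, so that $B$ divides $m$. Lemma 3.2 with $r=1$ gives
$$P_j=\sum_{|S|\le d}a_{jS}\,z_S,\qquad \log Q=O(d\log d).$$
Since $|P_j|\le2Q$ at all 0/1 points, Möbius inversion gives $|a_{jS}|\le2^{d+1}Q$. Let $b$ be the least integer with $2^b>2^{d+1}Qm$.

Introduce the products of level $d$, hidden variables $y_1,\dots,y_m$, and three groups of constraints.

1. **The outer formula.** Impose $F(y)=1$, using one gate for each connective of $F$.

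2. **One global test.** For each $S$ with $|S|\le d$, take a register $R_S$ of $b+1$ bits and impose the linear equation
$$R_S=2^b+\sum_{j=1}^m(1-2y_j)a_{jS}.$$
Add a gate for the product of $z_S$ with each bit of $R_S$. Then
$$V:=V_{\{1,\dots,m\}}=Q\sum_jy_j+\sum_S\bigl(z_SR_S-2^bz_S\bigr)$$
is a linear expression in the available variables. Impose $V+R=\varepsilon Qm$, where $R$ is a new register of $b$ bits. The right side is an integer because $2^\ell$ divides $Q$.

3. **Local tests.** For every block $J$ of the four partitions in Lemma 4.1, impose the zero test on $\sum_{j\in J}(Qy_j-P_j)$. This equation is linear in $y$, the products and the register.

*Proof:* By the choice of $b$, the registers $R_S$ and their gates can be satisfied for every $x$ and $y$. The expression in a local test differs from $Q\sum_{j\in J}(y_j-g_j(x))$ by at most $B\varepsilon Q\le Q/4$. By Lemma 3.3, that test is solvable exactly when
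$$\sum_{j\in J}\bigl(y_j-g_j(x)\bigr)=0. \tag{2}$$

Assume $\varphi(x)=1$, and take $y_j=g_j(x)$. Then $F(y)=1$ and (2) holds. By (1), $|V|\le\varepsilon Qm$. The required value of $R$ thus lies in $[0,2\varepsilon Qm]$ and fits in $b$ bits. So the system is solvable.

Conversely, take any solution and let $U=\{j:y_j\ne g_j(x)\}$. The global test and (1) give
$$Q|U|-\varepsilon Qm\le V\le\varepsilon Qm .$$
Hence $|U|\le2\varepsilon m\le m/(16B^2)$. If $U$ were nonempty, some block would meet it in exactly one element, and the sum in (2) would be $\pm1$. So $U$ is empty and $\varphi(x)=F(y)=1$. Lemma 2.1 therefore applies with $k=2$.

It remains to count the hidden variables.

- The $y_j$ and the outer formula use at most $2m$.
- The local tests use $(4m/B)\log Q=O(m)$.
- The products and the global test use $O(L^{1/4}b)=O(L^{1/4}\log^2L)$.

Finally, $m=O(L\log d/d^2+d^2)$. Since $d\le\log L$, all the other terms are absorbed in $O(L\log d/d^2)$. □

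**EXAMPLE 4.1** For $L=2^{\sqrt n}$, circuit compression gives $O(L\log n/\sqrt n)$ hidden variables. Theorem 4.1 gives $O(L\log^3n/n)$.

### 4.2. High order energy functions

From order four on, $V_J$ can be tested directly.

**LEMMA 4.2** Let $k\ge4$ and $d\ge1$ be integers, let $r,s,\ell,Q$ be as in Lemma 3.2, and put $M=\lceil L/s\rceil$. If $A\sqrt{sr\ell}\le dk/5$, then
$$h_k(\varphi)\le N_d+O\bigl(M+(M2^{-\ell}+1)\log Q\bigr).$$

*Proof:* Take the at most $7M$ pieces of Lemma 3.1 and their polynomials. Introduce the products of level $d$ and the variables $y_j$, and impose $F(y)=1$ by gates. Divide the indices into $O(M2^{-\ell}+1)$ blocks $J$ of size at most $2^{\ell-2}$, and impose the zero test on each $V_J$.

By (1) and Lemma 3.3, these tests are solvable exactly when $y_j=g_j(x)$ for all $j$. Since $k/5\le\lfloor k/2\rfloor-1$, each $P_j$ has degree at most $\lfloor k/2\rfloor-1$ in the products. Each test thus has degree at most $k/2$, and Lemma 2.1 applies. □

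**THEOREM 4.2** For $2\le k\le n$, every satisfiable WFF $\varphi$ of length at most $L=n^c$ in $n$ variables has
$$h_k(\varphi)=O\!\left(\frac{L\log(kc)}{(kc)^2}+\sqrt{L/k}\,\log\frac{2L}{k}\right).$$

*Proof:* Theorem 4.1 covers $k\le3$, so let $k\ge4$. Put $D=kc$ and $A_1=(150A^2)^{2/3}$.

*Case 1: $k\le A_1L^{1/3}$.* We may assume that $D$ exceeds a large constant. Take
$$d=\max(1,\lfloor c/8\rfloor),\quad r=1,\quad \ell=\lceil2\log D\rceil,\quad s=\left\lfloor\frac{D^2}{(80A)^2\ell}\right\rfloor\ge1 .$$
Since $d\ge c/16$, we have $A\sqrt{s\ell}\le D/80\le dk/5$. Also $\log Q=O(D\log D)=O(2^\ell)$. Lemma 4.2 gives
$$h_k(\varphi)\le N_d+O\!\left(\frac{L\log D}{D^2}+D\log D\right).$$
If $c<16$, then $N_d=0$ and $D^3=O(L)$. If $c\ge16$, then $k\le n\le L^{1/16}$, so $D=O(L^{1/8})$, and $N_d\le L^{1/4}$. In both situations the bound is $O(L\log D/D^2)$.

*Case 2: $k>A_1L^{1/3}$.* Let $\lambda=\log(2L/k)\ge1$, and take
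$$d=1,\quad \ell=\lceil\lambda\rceil+1,\quad s=\left\lceil\frac{\sqrt{Lk}}{\lambda}\right\rceil,\quad r=\min\!\left(s,\left\lfloor\frac{k^2}{25A^2s\ell}\right\rfloor\right).$$
Here $s\le2\sqrt{Lk}/\lambda$ and $\ell\le3\lambda$, so $s\ell\le6\sqrt{Lk}$. The choice of $A_1$ then gives $r\ge1$, and the definition of $r$ gives $A\sqrt{sr\ell}\le k/5$. Moreover,
$$s/r\le\max\bigl(1,\,50A^2s^2\ell/k^2\bigr)=O\bigl(L/(k\lambda)\bigr).$$
It follows that $\log Q=O(\lambda\sqrt{L/k})$. We also have $M=O(\lambda\sqrt{L/k})=O(2^\ell)$. Lemma 4.2 now gives $h_k(\varphi)=O(\lambda\sqrt{L/k})$. □

**EXAMPLE 4.2** Let $n=L$ and $k=L^{1/3}$. Naming subformulas gives $O(L^{2/3})$ hidden variables. Theorem 4.2 gives $O(L^{1/3}\log L)$.

### 4.3. Formulas in conjunctive normal form

In a CNF every clause must be true, so the values of the clauses need not be stored. We test many clauses with a single polynomial. Its design follows Chan and Williams [16], who count with small-bias sets and arithmetic modulo a power of two, in the tradition of [17]. The small-bias set used here is the powering construction of [18].

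**LEMMA 4.3** Let $\varphi$ be a CNF, and let $t,d\ge1$ be integers with $5t+2\le d\lfloor k/2\rfloor$. Then
$$h_k(\varphi)\le N_d+O\bigl(t^2(L2^{-t}+1)\bigr).$$

*Proof:* See appendix A.4. □

**THEOREM 4.3** Every satisfiable CNF $\varphi$ of length at most $L=n^c$ in $n$ variables has
$$h_2(\varphi)=O\bigl(L2^{-c/41}\bigr),\qquad h_k(\varphi)=O\bigl(L2^{-k/11}+\log^2L\bigr)\quad(k\ge2).$$

*Proof:* We may assume that $c$, respectively $k$, exceeds a large constant.

For the first bound take $d=\lfloor c/8\rfloor$ and $t=\lfloor(d-2)/5\rfloor\ge c/40-2$ in Lemma 4.3. Then $t^22^{-t}=O(2^{-c/41})$. The terms $N_d\le L^{1/4}$ and $t^2\le\log^2L$ are absorbed, because $L2^{-c/41}\ge L^{40/41}$.

For the second bound take $d=1$ and $t=\min(t_0,\lceil\log L\rceil)$, where $t_0=\lfloor(\lfloor k/2\rfloor-2)/5\rfloor\ge k/10-2$. If $t=t_0$, then $t^22^{-t}=O(2^{-k/11})$. Otherwise $L2^{-t}\le1$. In either case $t^2=O(\log^2L)$. □

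**EXAMPLE 4.3** Every satisfiable CNF, whatever the width of its clauses, has a description of order $\lceil11\log L\rceil$ with $O(\log^2L)$ hidden variables.

### 4.4. Complexity analysis

The theorems above count hidden variables. They do not claim a saving in the number of terms, and in general they do not give bounded fan-out or a linear time conversion. For fixed $k$, both of those properties of Pinkas's construction can be kept by leaving out the products.

**COROLLARY 4.1** For each fixed $k\ge2$, a satisfiable WFF can be converted in linear time into a description of order $k$ with $O(L\log k/k^2+k\log k)$ hidden variables, each of fan-out $O(k^4)$.

*Proof:* For $k$ below a constant use Pinkas's construction. Otherwise use the parameters of Case 1 above with $D=k$ and $d=1$. The decomposition of Lemma 3.1 takes linear time. Up to renaming of variables there are finitely many pieces, so their polynomials can be read from a table that depends only on $k$. Each hidden variable occurs in $O(1)$ constraints, and each constraint has $O(2^\ell s+\log Q)=O(k^4)$ variables. □

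## 5. The limits of the tradeoff between hidden variables, fan-out and order

Both lower bounds in this section allow arbitrary real weights.

### 5.1. Bounded fan-out

The saving in Theorem 4.1 is out of reach of any translation with bounded fan-out. The proof uses Chow's idea [19] of identifying a set cut out by a hyperplane through a sum of its points.

**THEOREM 5.1** Let $c\ge3$ be an integer, $n\ge32c^2$ and $L=n^c$. There is a satisfiable CNF of length at most $L$ in $n$ variables with the following property. Every quadratic description of it whose hidden variables have fan-out at most $f$ has at least $L/(96c(f+1))$ hidden variables.

*Proof:* Let $w=4c$ and $m=\lfloor L/w\rfloor\ge L/(2w)$. Consider the conjunctions of $m$ distinct clauses, each with $w$ distinct unnegated variables. They are satisfiable, and different sets of clauses have different sets of models. Since $\binom nw\ge(n/w)^w\ge L^2$, there are at least $(L^2/m)^m\ge L^m$ of them.

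Suppose that each has a quadratic description with at most $T\le L$ nonconstant terms. After deleting unused hidden variables, we may regard all these descriptions as functions of the same $n+2T\le3L$ variables. There are at most $(3L)^{2T}$ lists of $T$ monomials.

Fix a list, and let $\Phi(u)\in\{0,1\}^T$ be the values of its monomials at the assignment $u$. For any weights, the minimizers are the $u$ for which $\Phi(u)$ lies in a certain face of the convex hull of the image of $\Phi$. Choose $T+1$ vertices, with repetition allowed, that affinely span this face. Their average lies in its relative interior, so their sum determines the face. Hence there are at most $(T+2)^T\le(3L)^T$ faces.

It follows that $L^m\le(3L)^{3T}\le L^{6T}$. So some formula in the family needs at least $m/6$ terms. At most $n^2\le L/n\le m/12$ terms contain no hidden variable. At least $m/12\ge L/(96c)$ terms remain, and each hidden variable lies in at most $f+1$ of them. □

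### 5.2. Formulas without repeated variables

For $K\ge2$, let $\mu_{K,s}$ be the uniform distribution on the $K\times s$ 0/1 matrices that have exactly one column whose first $K-1$ entries are all 1. Call that column *special*. Let $\sigma(X)=1$ if its last entry is 0, and $\sigma(X)=-1$ otherwise. Put $a_K=2^{K-1}-1$.

The next lemma is Sherstov's discrepancy bound for set disjointness [20], in the form given by Rao and Yehudayoff [21]. We reproduce their argument because we need it for complex valued factors.

**LEMMA 5.1** Let $X^1,\dots,X^m$ be independent, with $X^j$ drawn from $\mu_{K,s_j}$. Let $G=G_1\cdots G_K$, where $G_i$ is a complex function of the matrices, $|G_i|\le1$, and $G_i$ does not depend on row $i$ of any matrix. Then
$$\Bigl|\mathbb E\Bigl[G\prod_j\sigma(X^j)\Bigr]\Bigr|\le\prod_j\frac{a_K}{\sqrt{s_j}} .$$

*Proof:* See appendix A.5. □

**THEOREM 5.2** For all $k\ge2$ and $m\ge1$ there is a satisfiable CNF $\varphi$ with $n=L=(k+1)4^{k+2}m$ and $h_k(\varphi)\ge m$.

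*Proof:* Let $K=k+1$ and $s=4^{k+2}$, so that $a_K/\sqrt s\le1/4$. The variables are the entries of $m$ matrices of size $K\times s$. For each column, $\varphi$ has a clause saying that some entry of the column is 0. Draw the matrices independently from $\mu_{K,s}$. Then $\varphi$ holds exactly when all the signs $\sigma(X^j)$ are 1, which has probability $2^{-m}$.

Let $E$ be a description of order $k$ with $h$ hidden variables, shifted so that its minimum is 0. For a hidden assignment $\tau$ let $Z_\tau=\{x:E(x,\tau)=0\}$. The union of these sets is the set of models.

Each monomial of $E(\cdot,\tau)$ avoids one of the $K$ row indices, as in the argument of Håstad and Goldmann [22]. For real $\theta$, the function $e^{\mathrm i\theta E(\cdot,\tau)}$ is therefore a product of the kind in Lemma 5.1. Its average over $\theta\in[0,\Theta]$ tends to the indicator of $Z_\tau$ as $\Theta\to\infty$. All the signs are 1 on $Z_\tau$, so the lemma gives $\Pr[Z_\tau]\le4^{-m}$. Hence $2^h4^{-m}\ge2^{-m}$. □

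**COROLLARY 5.1** For large $L$ and $2\le k\le\frac13\log L$, the maximum of $h_k$ over satisfiable CNFs of length at most $L$ lies between $\Omega(L5^{-k})$ and $O(L2^{-k/11})$.

*Proof:* Use Theorem 5.2 with $m=\lfloor L/((k+1)4^{k+2})\rfloor\ge1$, and Theorem 4.3. □

## 6. Summary and conclusions

Approximate values of subformulas can be turned into an exact description of a formula at a constant cost per subformula. At order two this nearly squares the saving obtained from circuit compression, and large fan-out is necessary for doing so. At orders up to $L^{1/3}$ it nearly squares the saving obtained by naming subformulas. For CNF the worst case number of hidden variables falls exponentially with the order, and for $k\le\frac13\log L$ it falls no faster than exponentially.

When $n=L$ and the order is fixed, Pinkas's linear bound is optimal up to a constant. We have not shown that Theorems 4.1 and 4.2 are optimal in $c$ or in $k$. In particular, we do not know whether every satisfiable WFF of length $n^2$ has a quadratic description with $o(n^2)$ hidden variables.

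## A. Proofs

### A.1. Proof of lemma: cutting a WFF into pieces

If the length is at most $s$, use a single piece. Otherwise call a node *heavy* if it has more than $s$ leaves below it.

Let $a$ be the number of heavy nodes with no heavy child. Their subtrees are disjoint, so $a\le L/s$. Each of these subtrees has length at most $2s$, and we make it a piece.

There are $a-1$ heavy nodes with two heavy children, and we keep them in $F$. The other heavy nodes form maximal paths. Each path ends just above a node of one of the first two kinds, so there are fewer than $2a$ paths.

Every node of a path has one light subtree, with at most $s$ leaves. Walk along the path, and close a segment as soon as its light subtrees have at least $s$ leaves in total. Each segment then has fewer than $2s$ such leaves, and all but the last segment of a path have at least $s$. The light subtrees are disjoint, so there are at most $L/s+2a\le3L/s$ segments.

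A segment maps the value $u$ of the heavy node below it to a value $C(u)$ that is monotone in $u$. Thus
$$C(u)=C(0)\vee\bigl(C(1)\wedge u\bigr).$$
Both $C(0)$ and $C(1)$ simplify to constants or to WFFs of length at most $2s$, and we make them pieces. The total number of pieces is at most $a+6L/s\le7L/s$. □

### A.2. Proof of lemma: approximating a piece by an integer polynomial

We first show that a WFF of length $t$ is within $2^{-\ell-1}$ of a polynomial of degree $O(\sqrt{t\ell})$. If $\ell\ge t$, use its exact polynomial. Otherwise apply Lemma 3.1 with parameter $\lceil t/\ell\rceil$. This gives at most $7\ell$ pieces of length at most $4t/\ell$, each within $1/3$ of a polynomial of degree $O(\sqrt{t/\ell})$. The exact polynomial of the outer formula has degree at most $7\ell$, so it has a robust version of degree $O(\ell)$ and error $2^{-\ell-1}$. Substituting the approximations of the pieces into the robust version proves the claim.

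Now apply Lemma 3.1 to $g$ with parameter $r$. We obtain $g=G(f_1,\dots,f_t)$ with $t\le14s/r$, where each $f_i$ is computed exactly by an integer polynomial of degree at most $2r$.

Approximate $G$ within $2^{-\ell-1}$ by a multilinear polynomial $p$ of degree at most $\Delta$, where $\Delta=O(\sqrt{s\ell/r})$ is an integer that depends only on $s,r,\ell$. Then $p$ has at most $H=(15s/r)^\Delta$ monomials. Let $Q$ be the least power of two that is at least $2^\ell H$. It satisfies the stated bound on $\log Q$.

Round the coefficients of $Qp$ to the nearest integers. At 0/1 points the result differs from $QG$ by at most
$$2^{-\ell-1}Q+H/2\le2^{-\ell}Q .$$
Substitute the polynomials of the $f_i$ and reduce by $x_i^2=x_i$. The degree is at most $2r\Delta=O(\sqrt{sr\ell})$. For a constant piece take $P=Qg$. □

### A.3. Proof of lemma: four partitions isolate an element of every small set

Choose the partitions independently and uniformly at random. Sets of size one cause no difficulty. Fix a set $U$ of size $u$, where $2\le u\le m/(16B^2)$, and put $v=\lfloor u/2\rfloor$.

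If no block of a partition meets $U$ in exactly one element, then $U$ lies in the union of some $v$ blocks. This has probability at most
$$\binom{m/B}{v}\left(\frac{vB}{m}\right)^u\le e^v\left(\frac{vB}{m}\right)^{u-v}\le\left(\frac{euB}{2m}\right)^{u/2}.$$
The probability that some set of size $u$ fails in all four partitions is therefore at most
$$\left(\frac{em}{u}\right)^u\left(\frac{euB}{2m}\right)^{2u}=\left(\frac{e^3B^2u}{4m}\right)^u\le\left(\frac{e^3}{64}\right)^u<3^{-u}.$$
The sum over $u$ is less than 1. □

### A.4. Proof of lemma: testing many clauses with one equation

Put $W=2^t$, $q=2W^2$ and $T=5t+3$.

*Long clauses.* For a clause with $w>W$ literals $u_i$, impose $\sum_iu_i=1+R$, where $R$ is a register of $\lceil\log w\rceil$ bits. This is solvable exactly when the clause is true. The function $(1+\log w)/w$ decreases for $w\ge2$, so these registers have at most $(t+1)L2^{-t}$ bits in total.

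*Short clauses.* Divide the other clauses into at most $L/W+1$ blocks of at most $W$ clauses each. For a clause with literal values $u_0,\dots,u_{w-1}$, consider the polynomial $f(\alpha)=\sum_iu_i\alpha^i$ over the field $\mathbb F_q$. Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Then
$$\sum_{\alpha,\beta\in\mathbb F_q}(-1)^{\mathrm{Tr}(\beta f(\alpha))}=q\cdot\#\{\alpha:f(\alpha)=0\}. \tag{3}$$
This equals $q^2$ if the clause is false, and lies in $[0,q(W-1)]$ if it is true.

Let $Y$ be the sum of (3) over the clauses of a block. Then $0\le Y\le Wq^2=2^{T-1}$, and all the clauses of the block are true exactly when $Y<q^2$.

Each summand in (3) equals
$$\prod_{i:\ \mathrm{Tr}(\beta\alpha^i)=1}(1-2u_i).$$
Expand this product in the $u_i$ and discard the terms of degree at least $T$, whose coefficients are multiples of $2^T$. Summing over $\alpha$, $\beta$ and the block gives an integer polynomial $P$ of degree at most $5t+2$ in $x$, with $P\equiv Y\pmod{2^T}$. With $v=(t+1)T$ we have
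$$|P|\le2^{T-1}\sum_{i<T}(2W)^i\le2^{T-1+v}.$$
Impose
$$P=R+2^T(R'-2^v),$$
where $R$ is a register of $4t+2=\log q^2$ bits and $R'$ is a register of $v+1$ bits.

If $Y<q^2$, take $R=Y$. The integer $(P-Y)/2^T$ has absolute value less than $2^v$, so a suitable $R'$ exists. Conversely, in any solution $R\equiv Y\pmod{2^T}$ and both numbers lie in $[0,2^T)$. Hence $Y=R<q^2$.

Each block uses $O(t^2)$ hidden variables. In the products of level $d$, its equation has degree at most $\lceil(5t+2)/d\rceil\le k/2$. Lemma 2.1 completes the proof. □

### A.5. Proof of lemma: the discrepancy bound

We use induction on $K$, together with the inequality
$$\mathbb E\,\frac1{1+\mathrm{Bin}(s-1,p)}=\frac{1-(1-p)^s}{sp}\le\frac1{sp}. \tag{4}$$

Let $X=(X^1,\dots,X^m)$. Obtain $X'$ by keeping rows $2,\dots,K$ of every matrix and drawing the first rows again from their conditional distribution. Since $G_1$ ignores the first rows, the Cauchy–Schwarz inequality bounds the square of the quantity in the lemma by
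$$\mathbb E\Bigl[H\prod_j\sigma(X^j)\sigma(X'^j)\Bigr],\qquad H=\prod_{i\ge2}G_i(X)\overline{G_i(X')}. \tag{5}$$

Consider one matrix, with $s$ columns. Let $I$ be the set of columns that have 1 in all of the rows $2,\dots,K-1$. Then $|I|-1$ has the distribution $\mathrm{Bin}(s-1,1/a_K)$. Given rows $2,\dots,K$, the first row has a single 1 at a uniform position in $I$, and independent uniform bits outside $I$. The special columns $v,v'$ of the two copies therefore satisfy
$$\Pr[v=v']=\mathbb E\bigl[1/|I|\bigr]\le a_K/s .$$

*Base: $K=2$.* The function $H$ ignores the second rows, which are uniform and independent of the first rows. Averaging over them gives zero unless $v=v'$ in every matrix. So (5) is at most $\prod_j1/s_j$.

*Step: $K\ge3$.* Let $U$ be the set of columns in which the first row is 1 and its second copy is 0. Define $U'$ with the copies exchanged. If $v\ne v'$, then $I\cap U=\{v\}$ and $I\cap U'=\{v'\}$.

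In each matrix, condition on both first rows and on whether $v=v'$. If $v=v'$, condition also on the whole matrix. Otherwise condition on all the entries outside the columns $U\cup U'$.

The probability of a possible pair of copies depends only on $|I|$, and the conditioning fixes $|I|$. So when $v\ne v'$, the submatrices in rows $2,\dots,K$ and columns $U$ and $U'$ are independent, with distributions $\mu_{K-1,|U|}$ and $\mu_{K-1,|U'|}$. Their signs are those of the two copies. The function $H$ is a product of $K-1$ factors, each ignoring the corresponding row. By induction, the conditional expectation in (5) has modulus at most
$$\prod_{j:\ v_j\ne v'_j}\frac{a_{K-1}^2}{\sqrt{|U_j|\,|U'_j|}} .$$

We now average over the conditioning. When $v\ne v'$ we have $|U|=1+|U\setminus I|$. The unconditioned distribution of $|U\setminus I|$ is $\mathrm{Bin}(s-1,p)$, where
$$p=\frac{1-1/a_K}{4}=\frac{a_{K-1}}{2a_K}.$$
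The same holds for $U'$. By (4) and the inequality $1/\sqrt{|U||U'|}\le\frac12(1/|U|+1/|U'|)$, each matrix contributes a factor of at most
$$\frac{a_K}{s}+a_{K-1}^2\cdot\frac{2a_K}{a_{K-1}s}=\frac{a_K(1+2a_{K-1})}{s}=\frac{a_K^2}{s}.$$
Multiplying over the independent matrices and taking the square root proves the lemma. □
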